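\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\PS}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\rc}{\mathbb{R}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\set}[1]{\{#1\}}

\begin{document}

\title{Constructing Pattern Structure Projections without Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pattern structures carry formal concept analysis (FCA) over to objects with complex descriptions, and o-projections are a means of pruning these descriptions. For a complete semilattice of descriptions, Buzmakov, Kuznetsov and Napoli proved that the representation contexts of o-projected pattern structures are, up to renaming and repetition of attributes, exactly the contexts simpler than the initial representation context. In this paper we give a short self-contained proof of their theorem. We keep every description whose extent is an extent of the target context, and we write the projection onto these descriptions as a meet with an intent. The construction uses no joins, so the theorem holds for every pattern structure, whether or not its semilattice is complete. The projection obtained is the greatest one realizing the target context.
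\end{abstract}

\section{Introduction}

Numbers, sequences and graphs do not fit easily into the binary tables of FCA~\cite{GW}. Ganter and Kuznetsov~\cite{GK} proposed to analyze such data with pattern structures, in which the objects are described by elements of a semilattice. They showed that the concept lattice of a pattern structure can still be recovered from a binary table, called a representation context. They also proposed to simplify descriptions by kernel operators, called projections, and related this simplification to the removal of attributes from a representation context (see~\cite{KS} for a corrected statement).

Buzmakov, Kuznetsov and Napoli~\cite{BKN} let the kernel operator act on the whole semilattice and called the result an o-projected pattern structure. Their main theorem~\cite[Theorem~5]{BKN} assumes that the semilattice is complete and has two parts. First, an o-projection makes the representation context \textit{simpler}, i.e., every new column is an intersection of old ones. Second, every simpler attribute-reduced context arises in this way. Their proof, the only one we are aware of, obtains the second part from below. One description is chosen for each column, these descriptions are closed under joins, and a separate theorem on join-closed sets supplies the projection.

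In this paper we work from above and keep \textit{all} descriptions whose extents are extents of the target context. Nothing then has to be generated. The greatest retained description below a given $d$ is the meet of $d$ with the common description of a suitable set of objects, and this is checked directly from the Galois connection. The theorem on join-closed sets drops out of the proof, and so does the completeness assumption.

Several ingredients are known, and we prove them only to keep the paper self-contained. Proposition~\ref{prop:rc} is a two-way form of the representation theorem of~\cite{GK}, and Proposition~\ref{prop:proj} collects basic facts on kernel operators used in~\cite{GK,BKN}. The way attributes are turned into descriptions is taken from~\cite{BKN}. Comparing contexts by their systems of extents is usual in the theory of scale measures~\cite{GW,HH}, and pulling a closure system back along a Galois connection is a standard device for complete lattices. Our contribution is to apply this device here, together with the meet formula that makes it work in any pattern structure.

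Section~\ref{sect:PS} recalls pattern structures and describes representation contexts by their extents. Section~\ref{sect:proj} recalls o-projections, proves the theorem, and compares the proof with the original one. A short conclusion follows.

\section{Pattern Structures}\label{sect:PS}

A formal context is a triple $\K=(G,M,I)$ with $I\subseteq G\times M$. The \textit{column} of an attribute $m\in M$ is $m'=\set{g\in G\mid (g,m)\in I}$. The \textit{extents} of $\K$ are the intersections of arbitrary families of columns, the empty intersection being $G$. They form a set $\Ext(\K)$ closed under all intersections. None of our sets is assumed to be finite.

\begin{definition}[\cite{GK}]\label{def:PS}
A pattern structure $\PS=(G,(D,\sqcap),\delta)$ consists of a set of objects $G$, a meet-semilattice of descriptions $(D,\sqcap)$, ordered by $c\sqsubseteq d\Leftrightarrow c\sqcap d=c$, and a map $\delta:G\to D$ such that every subset of $\delta(G)$ has an infimum in $D$. The set of these infima, called intents, is denoted by $D_\delta$.
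\end{definition}

The condition on $\delta$ is usually expressed by saying that $\delta(G)$ generates a complete subsemilattice. For the empty subset it provides a greatest description $\top$. It does not force $D$ itself to be complete. For $A\subseteq G$ and $d\in D$ put
\[
A^\diamond=\bigsqcap_{g\in A}\delta(g),\qquad d^\diamond=\set{g\in G\mid d\sqsubseteq\delta(g)}.
\]
We call $d^\diamond$ the extent of $d$ and write $\Ext(\PS)=\set{d^\diamond\mid d\in D}$. By the definition of an infimum, the two maps form a Galois connection:
\begin{equation}\label{eq:galois}
d\sqsubseteq A^\diamond\iff A\subseteq d^\diamond.
\end{equation}
As in every Galois connection, they reverse order and restrict to mutually inverse bijections between $\Ext(\PS)$ and $D_\delta$.

For $X\subseteq D$ let $E(X)=\bigcap_{x\in X}x^\diamond$. The set $X$ may have no join in $D$. The next observation is our substitute for it.

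\begin{proposition}\label{prop:meet}
If $d$ is an upper bound of $X\subseteq D$, then $u=d\sqcap E(X)^\diamond$ is also an upper bound of $X$, and $u^\diamond=E(X)$.
\end{proposition}
\begin{proof}
For $x\in X$ we have $E(X)\subseteq x^\diamond$, so $x\sqsubseteq E(X)^\diamond$ by~(\ref{eq:galois}), and hence $x\sqsubseteq u$. Therefore $u^\diamond\subseteq x^\diamond$ for all $x\in X$, i.e., $u^\diamond\subseteq E(X)$. Conversely, $u\sqsubseteq E(X)^\diamond$ gives $E(X)\subseteq u^\diamond$ by~(\ref{eq:galois}).
\end{proof}

\subsection{Running Example}\label{sect:example}

Let us take an interval pattern structure in the sense of~\cite{KKND}. The set $D$ consists of the bounded closed intervals of the real line and of $\top=\emptyset$. The meet of two intervals is the convex hull of their union, so $\sqsubseteq$ is reverse inclusion. There are three objects, with $\delta(g_i)=[i,i]$ for $i=1,2,3$. For instance, $\set{g_2,g_3}^\diamond=[2,3]$ and $[2.5,4]^\diamond=\set{g_3}$. Every set of objects except $\set{g_1,g_3}$ is an extent. The semilattice $D$ has no least element and hence is not complete.

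\subsection{Representation Contexts and Their Extents}

For $X\subseteq D$ let $\bigsqcup X=\bigsqcap\set{d\in D_\delta\mid(\forall x\in X)\,x\sqsubseteq d}$. This is the least \textit{intent} above $X$, and it need not be a join in $D$.

\begin{definition}[\cite{GK}]
For $N\subseteq D$ let $\PS[N]$ be the context with objects $G$ and attributes $N$ in which $g$ has the attribute $n$ iff $n\sqsubseteq\delta(g)$. It is a representation context of $\PS$ if $N$ is $\sqcup$-dense, i.e., if every intent equals $\bigsqcup X$ for some $X\subseteq N$.
\end{definition}

We write $\rc(\PS)$ for an arbitrary representation context of $\PS$, e.g., $\PS[D_\delta]$. Density can be read off the extents.

\begin{proposition}\label{prop:rc}
The context $\PS[N]$ is a representation context of $\PS$ if and only if $\Ext(\PS[N])=\Ext(\PS)$.
\end{proposition}
\begin{proof}
The extents of $\PS[N]$ are the sets $E(X)$ with $X\subseteq N$. They belong to $\Ext(\PS)$ by Proposition~\ref{prop:meet} with $d=\top$. By~(\ref{eq:galois}), an intent $A^\diamond$ is above $X$ iff $A\subseteq E(X)$, so $\bigsqcup X=E(X)^\diamond$. Thus the bijection $\Ext(\PS)\to D_\delta$ takes $\Ext(\PS[N])$ onto $\set{\bigsqcup X\mid X\subseteq N}$. The former set is all of $\Ext(\PS)$ iff the latter is all of $D_\delta$.
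\end{proof}

\section{Projections and Simpler Contexts}\label{sect:proj}

In this section we express both o-projections and the simplicity order in terms of extents, and then we prove the theorem.

\subsection{Definition of o-projected Pattern Structures}

\begin{definition}[\cite{GK,BKN}]
A projection of $D$ is a map $\psi:D\to D$ that is monotone, contractive ($\psi(d)\sqsubseteq d$) and idempotent. The corresponding o-projected pattern structure is $\psi(\PS)=(G,(\psi(D),\sqcap_\psi),\psi\circ\delta)$, where $x\sqcap_\psi y=\psi(x\sqcap y)$.
\end{definition}

\begin{proposition}\label{prop:proj}
For any projection $\psi$, the triple $\psi(\PS)$ is a pattern structure whose order is inherited from $D$. Every $p\in\psi(D)$ has the same extent in $\psi(\PS)$ as in $\PS$. In particular, $\Ext(\psi(\PS))=\set{p^\diamond\mid p\in\psi(D)}$.
\end{proposition}
\begin{proof}
Let $p\in\psi(D)$, so that $\psi(p)=p$. Monotonicity and contractivity give
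\begin{equation}\label{eq:kernel}
p\sqsubseteq d\iff p\sqsubseteq\psi(d)\qquad\text{for all }d\in D.
\end{equation}
If $X$ has an infimum $d$ in $D$, then $p$ is below $\psi(X)$ iff $p$ is below $X$ iff $p\sqsubseteq d$ iff $p\sqsubseteq\psi(d)$. Hence $\psi(d)$ is the infimum of $\psi(X)$ in $(\psi(D),\sqsubseteq)$. Applied to pairs in $\psi(D)$ and to subsets of $\delta(G)$, this proves the first claim. The second is~(\ref{eq:kernel}) with $d=\delta(g)$.
\end{proof}

\subsection{Order of Contexts}

\begin{definition}[Definition~8 from~\cite{BKN}]
Let $\K_1$ and $\K_2$ be contexts with the same objects. Then $\K_1$ is simpler than $\K_2$, written $\K_1\leq_S\K_2$, if every column of $\K_1$ is an extent of $\K_2$.
\end{definition}

Since $\Ext(\K_2)$ is closed under intersections, we have
\begin{equation}\label{eq:simpler}
\K_1\leq_S\K_2\iff\Ext(\K_1)\subseteq\Ext(\K_2).
\end{equation}

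\subsection{Representation Contexts of o-projected Pattern Structures}

\textit{Which contexts can be reached from $\rc(\PS)$ by an o-projection?} As in~\cite{BKN}, we identify contexts that differ only in the names of their attributes. That paper considers attribute-reduced contexts. We only need distinct attributes to have distinct columns, which holds in reduced contexts and can always be achieved by deleting repetitions. The following statement is Theorem~5 of~\cite{BKN} without the assumption that $D$ is complete.

\begin{theorem}\label{thm:main}
Let $\PS=(G,(D,\sqcap),\delta)$ be a pattern structure.
\begin{enumerate}
\item Every projection $\psi$ of $D$ satisfies $\rc(\psi(\PS))\leq_S\rc(\PS)$.
\item Every context $\K=(G,M,I)$ with distinct columns and $\K\leq_S\rc(\PS)$ is, up to renaming of attributes, a representation context of $\psi(\PS)$ for some projection $\psi$ of $D$.
\end{enumerate}
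\end{theorem}
\begin{proof}
\begin{enumerate}
\item Proposition~\ref{prop:proj} gives $\Ext(\psi(\PS))\subseteq\Ext(\PS)$. By Proposition~\ref{prop:rc} and~(\ref{eq:simpler}), this is the claim.

\item In the same way, the hypothesis means $\Ext(\K)\subseteq\Ext(\PS)$. Let $F=\set{x\in D\mid x^\diamond\in\Ext(\K)}$. For $d\in D$ put $F_d=\set{x\in F\mid x\sqsubseteq d}$ and
\begin{equation}\label{eq:psi}
\psi(d)=d\sqcap E(F_d)^\diamond.
\end{equation}
By Proposition~\ref{prop:meet}, $\psi(d)$ is an upper bound of $F_d$ with extent $E(F_d)$. This extent is an intersection of extents of $\K$, so $\psi(d)\in F$. As $\psi(d)\sqsubseteq d$, it follows that \textit{$\psi(d)$ is the greatest element of $F_d$}. Hence $\psi$ is monotone and contractive, maps into $F$, and fixes every element of $F$. It is thus a projection with $\psi(D)=F$, and Proposition~\ref{prop:proj} gives
\[
\Ext(\psi(\PS))=\set{x^\diamond\mid x\in F}=\Ext(\PS)\cap\Ext(\K)=\Ext(\K).
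\]

It remains to rename the attributes. For $m\in M$ put $f(m)=(m')^\diamond$. Since $m'\in\Ext(\PS)$, we have $f(m)^\diamond=m'$. So $f$ is injective, $f(m)\in F$, and by Proposition~\ref{prop:proj} the extent of $f(m)$ in $\psi(\PS)$ is also $m'$. Therefore $\psi(\PS)[f(M)]$ is the context $\K$ with each $m$ renamed $f(m)$. It has the same extents as $\psi(\PS)$, so it is a representation context of $\psi(\PS)$ by Proposition~\ref{prop:rc}.\qedhere
\end{enumerate}
\end{proof}

Several projections may realize the same context. In~\cite{BKN} projections are ordered by $\varphi\leq\psi\Leftrightarrow\varphi(D)\subseteq\psi(D)$, and in this order ours is the greatest.

\begin{corollary}\label{cor:greatest}
Let $\K$ be as in part~2 of Theorem~\ref{thm:main} and let $\psi$ be given by~(\ref{eq:psi}). A projection $\varphi$ of $D$ satisfies $\rc(\varphi(\PS))\leq_S\K$ if and only if $\varphi\leq\psi$.
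\end{corollary}
\begin{proof}
By~(\ref{eq:simpler}) and Propositions~\ref{prop:rc} and~\ref{prop:proj}, the first condition says that $p^\diamond\in\Ext(\K)$ for all $p\in\varphi(D)$, i.e., that $\varphi(D)\subseteq F=\psi(D)$.
\end{proof}

\begin{example}
In the setting of Subsection~\ref{sect:example}, let $\K$ have the columns $\set{g_1,g_2}$ and $\set{g_2,g_3}$. Its extents are the four sets containing $g_2$, so $F$ consists of the intervals containing $2$. For $d=[2.5,4]$, the set $F_d$ consists of the intervals containing $[2,4]$. Hence $E(F_d)=\set{g_2,g_3}$ and $\psi(d)=[2.5,4]\sqcap[2,3]=[2,4]$. In general, $\psi$ stretches an interval until it reaches $2$. The two attributes of $\K$ are renamed $[1,2]$ and $[2,3]$.
\end{example}

\subsection{Comparison with the Original Construction}

\textit{Which steps have been saved?} The proof in~\cite{BKN} takes as the image of the projection the set of all joins of subsets of $f(M)$. To obtain a projection with this image, it calls on~\cite[Theorem~3]{BKN}, which characterizes the images of projections of a complete semilattice as its join-closed subsets. In the proof above, the generated set and this characterization are both replaced by Proposition~\ref{prop:meet}. The same proposition shows that an intersection of extents is an extent, a fact needed in any case to treat representation contexts.

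The saving comes from the choice of $F$. Whether a description belongs to $F$ depends only on its extent. So any upper bound of $F_d$ that lies below $d$ and has the right extent is already the greatest element of $F_d$, and one need not know beforehand that a least upper bound exists. The next example shows that the original construction does depend on joins in $D$, and that the operation $\bigsqcup$ cannot take their place.

\begin{example}
Let $D$ consist of a least element $\bot$, two incomparable elements $a$ and $b$, and an infinite chain $c_1\sqsupset c_2\sqsupset\cdots$ above both. Let $G=\set{g_1,g_2}$, $\delta(g_1)=a$ and $\delta(g_2)=b$. This is a pattern structure with $D_\delta=\set{\bot,a,b,c_1}$. For the context with columns $\set{g_1}$ and $\set{g_2}$ we get $f(M)=\set{a,b}$, which has no join in $D$. Closing $f(M)$ under $\bigsqcup$ gives $D_\delta$. This is not the image of a projection, because the image of $c_2$ would have to lie above $a$ and $b$ and below $c_2$. Our construction gives $F=D$, and~(\ref{eq:psi}) is the identity map.
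\end{example}

\section{Conclusion}

We have reproved the correspondence of~\cite{BKN} between o-projections and simpler contexts. In terms of extents, it says that every subfamily of $\Ext(\PS)$ closed under arbitrary intersections is the set of extents of an o-projected pattern structure, and conversely. A projection realizing such a family keeps all descriptions with extents in the family, and it is given by formula~(\ref{eq:psi}).

The formula uses only binary meets and infima of object descriptions, which exist in every pattern structure. It therefore extends the theorem to incomplete semilattices of descriptions, and it yields the greatest projection realizing the given context.

\end{document}
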